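\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cS}{{\mathcal S}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sharp Fixed-Time Convergence and Saddle Point Evasion for Generalized Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GenFlow is an element-wise normalized gradient flow that minimizes Polyak-{\L}ojasiewicz (PL) functions in a fixed time. We determine its worst-case settling time up to an absolute constant. The dependence on the dimension is logarithmic, whereas the known bound is polynomial. For semialgebraic objectives, we replace the PL inequality by conditions that are necessary and sufficient for fixed-time stability. Next, we bound the time spent near a non-degenerate saddle point independently of the dimension and of the condition number, and give a lower bound of the same order. Unlike gradient descent, GenFlow can carry an open set of initial conditions into such a saddle point. We show that one arbitrarily small random restart per critical level repairs this: on a class of strict-saddle functions, the restarted flow finds a local minimizer in a fixed time from every initial condition, with probability tending to one as the restart radius shrinks. For small radii the probability equals one if the saddle points are non-degenerate and the Hessian is locally Lipschitz. All of these guarantees extend to the momentum variant of GenFlow.
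\end{abstract}

\section{Introduction}
This paper studies continuous-time methods for the problem
\begin{equation}\label{eq:prob}
\min_{x\in\bR^n} f(x),
\end{equation}
with $f$ continuously differentiable and possibly non-convex. The gradient flow $\dot x=-\nabla f(x)$ typically approaches a solution only asymptotically. Normalizing the gradient can make the arrival time finite \cite{cortes,romero}. Combining two normalizations can make it bounded over all initial conditions \cite{garg,budhraja}, a property known as fixed-time stability \cite{polyakov}.

Baranwal, Budhraja, Raj and Hota \cite{baranwal} applied the two normalizations to each coordinate separately. Their scheme, \emph{GenFlow}, is
\begin{equation}\label{eq:genflow}
\dot x_i=-\frac{\nabla_i f(x)}{|\nabla_i f(x)|^{\frac{p-2}{p-1}}}-\frac{\nabla_i f(x)}{|\nabla_i f(x)|^{\frac{q-2}{q-1}}},\qquad i=1,\dots,n,
\end{equation}
with $p>2$ and $1<q<2$. Their main theorem gives fixed-time convergence when $f$ has a unique minimizer and, with $f^*=\min f$ and some $\mu>0$, satisfies the PL inequality
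\begin{equation}\label{eq:pl}
\tfrac12\|\nabla f(x)\|^2\ge\mu\,(f(x)-f^*).
\end{equation}
The resulting bound on the settling time contains the factor $n^{\frac{2-q}{2(q-1)}}$. Integrating their Lyapunov inequality exactly, as in \cite{aldana}, lowers the exponent but still leaves a positive power of $n$.

Several other sufficient conditions are available for flows of this kind. Finite-time convergence follows from gradient dominance of a suitable order, both without momentum \cite{romero} and with it \cite{zhou}, and from Kurdyka-{\L}ojasiewicz inequalities \cite{hauer}; see also \cite{shi} for inertial dynamics. Stable systems can also be modified to become finite- or fixed-time stable \cite{ozaslan,garg26}. We are not aware of an earlier lower bound in terms of the dimension for \eqref{eq:genflow}, or of a characterization of the objectives that it minimizes in a fixed time.

Saddle points, which \eqref{eq:pl} excludes, raise two further questions. The first is how long a trajectory can stay within distance $r$ of a non-degenerate saddle point. Let $\lambda$ be the smallest modulus of an eigenvalue of the Hessian there, and let $\kappa$ be its condition number. Murray, Swenson and Kar \cite{murray} proved the bound $O(\sqrt\kappa\,r)$ for the normalized gradient flow. By the same method, \cite[Theorem 3]{baranwal} obtains for GenFlow and small $r$ a bound of order
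\begin{equation}\label{eq:old}
n^{\frac1{p-1}}\,\kappa^{\frac{p-2}{2(p-1)}}\,\lambda^{-\frac1{p-1}}\,r^{\frac{p-2}{p-1}}.
\end{equation}
The second question is whether trajectories end at the saddle point. This possibility is excluded by hypothesis in \cite{baranwal}, where it is regarded as exceptional by analogy with gradient descent \cite{lee}. However, avoidance results such as \cite{lee,musat} rest on center-stable manifold theory, which does not apply to the non-Lipschitz field \eqref{eq:genflow}. Solutions of \eqref{eq:genflow} can both merge and branch.

\subsection{Statement of Contributions}
\begin{enumerate}
\item {\bf Optimal settling time:} Under \eqref{eq:pl}, GenFlow reaches a minimizer by time $\Theta_n/\mu$, where
\begin{equation}\label{eq:theta}
\Theta_n\coloneqq\frac{p-1}{p-2}+\frac12\ln n+\frac{q-1}{2-q}.
\end{equation}
This is optimal within a factor of $27$ for all $n,\mu,p,q$, already among quadratics with condition number at most $3$ (Theorem~\ref{thm:pl}).

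\item {\bf Necessary and sufficient conditions:} The unique minimizer of a semialgebraic $f$ is fixed-time stable exactly when $f$ has no other critical point, dominates the $p$th power of the distance near the minimizer, and dominates the $q$th power at infinity (Theorem~\ref{thm:iff}). The borderline growth rates are included.

\item {\bf Evasion time of optimal order:} The factors involving $n$ and $\kappa$ can be deleted from \eqref{eq:old}, and the remaining order cannot be improved (Theorem~\ref{thm:evasion}).

\item {\bf Fixed-time convergence to local minima:} Random initialization does not make GenFlow avoid saddle points (Proposition~\ref{prop:open}). Close to a strict saddle point, however, the set of points that can fail to escape is thin (Theorem~\ref{thm:thin}). Hence GenFlow with small restarts finds a local minimizer in a fixed time (Theorem~\ref{thm:local}).
\end{enumerate}
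The upper bounds and Theorems~\ref{thm:iff}, \ref{thm:thin} and~\ref{thm:local} also apply to the momentum scheme GenFlow(M), for which saddle point evasion was asserted in \cite{baranwal} without proof. All results concern continuous time.

\subsection{Technical Preliminaries}
\subsubsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B_r(z)$ for the open ball, $\cL^n$ for Lebesgue measure, and $D^2f$ for the Hessian. A critical point $z$ is \emph{non-degenerate} if $D^2f(z)$ is invertible. It is a \emph{strict saddle point} if $D^2f(z)$ has a negative eigenvalue. Put
\[
a=\frac1{p-1}\in(0,1),\qquad b=\frac1{q-1}>1,\qquad \phi(s)=\sgn(s)\big(|s|^a+|s|^b\big),
\]
and let $\phi$ act on vectors coordinate by coordinate.

\subsubsection{Background and Preliminary Results}
To cover momentum as well, we fix a skew-symmetric matrix $J$ with $\|J\|\le1$ and study
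\begin{equation}\label{eq:flow}
\dot x=-A(\nabla f(x)),\qquad A(y)\coloneqq\phi(y)+Jy.
\end{equation}
GenFlow is the case $J=0$. The field is continuous, so $C^1$ solutions exist, although they need not be unique. Along each of them,
\begin{equation}\label{eq:energy}
\frac{d}{dt}f(x)=-W(\nabla f(x)),\qquad W(y)\coloneqq y^\top A(y)=\sum_{i=1}^n\big(|y_i|^{1+a}+|y_i|^{1+b}\big).
\end{equation}

\begin{definition}[Fixed-Time Stability \cite{polyakov}]
An equilibrium $x^*$ of \eqref{eq:flow} is \emph{fixed-time stable} if it is Lyapunov stable and there is a \emph{settling time} $\bar T<\infty$ such that every solution, from every initial condition, equals $x^*$ on $[\bar T,\infty)$.
\end{definition}

\begin{lemma}\label{lem:field}
Let $w(u)\coloneqq\max\{u^2,\;u^{1+a}+n^{\frac{1-b}2}u^{1+b}\}$ for $u\ge0$. For $y,\tilde y\in\bR^n$,
\begin{align}
W(y)&\ge w(\|y\|),\label{eq:w}\\
\|A(y)\|&\le2\sqrt n\,\phi(\|y\|_\infty)\le4\sqrt n\max\{W(y)^{1/p},W(y)^{1/q}\},\label{eq:speed}\\
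\|y\|\,\|A(y)\|&\le2n\,W(y).\label{eq:angle}
\end{align}
If $m=\max\{\|y\|_\infty,\|\tilde y\|_\infty\}>0$, then also
\begin{equation}\label{eq:mono}
(y-\tilde y)^\top(A(y)-A(\tilde y))\ge a\,m^{a-1}\|y-\tilde y\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $a<1<b$, we have $\phi(s)\ge s$ for $s\ge0$, and so $W(y)\ge\|y\|^2$. The rest of \eqref{eq:w}, which is the estimate used in \cite{baranwal}, follows from $\|y\|_{1+a}\ge\|y\|$ and $\|y\|_{1+b}\ge n^{\frac1{1+b}-\frac12}\|y\|$.

Let $s=\|y\|_\infty$. Both $\|\phi(y)\|$ and $\|Jy\|$ are at most $\sqrt n\,\phi(s)$, and $W(y)\ge s\phi(s)$. This gives \eqref{eq:angle} and the first half of \eqref{eq:speed}. The second half holds because $s^a\le W(y)^{1/p}$ and $s^b\le W(y)^{1/q}$. Finally, $J$ contributes nothing to \eqref{eq:mono}, and $\phi'\ge am^{a-1}$ on $[-m,m]\setminus\{0\}$.
\end{proof}

By \eqref{eq:energy} and \eqref{eq:speed},
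\begin{equation}\label{eq:apriori}
\|x(t)-x(0)\|\le4\sqrt n\,\big(t+f(x(0))-f(x(t))\big).
\end{equation}
Thus all solutions extend to $[0,\infty)$ when $f$ is bounded below. Our upper bounds on time use the classical device of taking the value of $f$ as the independent variable.

\begin{lemma}\label{lem:time}
Let $x(\cdot)$ solve \eqref{eq:flow}, let $I$ be an interval, and let $g:I\to[0,\infty)$ be Borel. Let $\mathcal T$ be a Borel set of times at which $f(x)\in I$, $\nabla f(x)\ne0$ and $\|\nabla f(x)\|\ge g(f(x))$. Then
\[
\cL^1(\mathcal T)\le\int_I\frac{ds}{w(g(s))}.
\]
\end{lemma}
\begin{proof}
The $C^1$ function $F(t)=f(x(t))$ is non-increasing. It is therefore injective on the open set $\{\dot F<0\}$, which contains $\mathcal T$. On $\mathcal T$ we have $|\dot F|\ge w(g(F))$ by \eqref{eq:w}. The substitution $s=F(t)$ proves the claim.
\end{proof}

\section{Sharp Fixed-Time Convergence of GenFlow}

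The upper bound below uses the fact that, in each coordinate, one of the two terms of \eqref{eq:genflow} is always at least as large as the plain gradient. The lower bound shows that the dimension cannot be removed altogether.

\begin{theorem}[Optimal Settling Time]\label{thm:pl}
Let $\Theta_n$ be given by \eqref{eq:theta}.
\begin{enumerate}
\item[(a)] If $f\in C^1$ satisfies \eqref{eq:pl}, then every solution of \eqref{eq:flow} reaches a minimizer, and stays there, no later than
\[
\frac1\mu\int_0^\infty\frac{u\,du}{w(u)}\le\frac{\Theta_n}{\mu}.
\]
\item[(b)] For all $n,\mu,p,q$ there is $f(x)=\frac12x^\top Hx$ with $\mu I_n\preceq H\preceq3\mu I_n$ for which every settling time of GenFlow is at least $\Theta_n/(27\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{lem:time} with $g(s)=\sqrt{2\mu(s-f^*)}$ and substitute $u=g(s)$. The set of times at which $\nabla f\ne0$ has measure at most
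\[
\frac1\mu\int_0^\infty\frac{u\,du}{w(u)}\le\frac1\mu\left(\int_0^1\frac{du}{u^a}+\int_1^{\sqrt n}\frac{du}u+n^{\frac{b-1}2}\int_{\sqrt n}^\infty\frac{du}{u^b}\right)=\frac{\Theta_n}\mu.
\]
At the first critical point reached, \eqref{eq:pl} gives $f=f^*$. From then on $f(x(t))$ is constant, so $\nabla f=0$ and $\dot x=0$ by \eqref{eq:energy}.

(b) The gradient $y=Hx$ obeys $\dot y=-H\phi(y)$, so by rescaling time we may take $\mu=1$. Let $S=\frac1{1-a}+\frac1{b-1}$, so that $\Theta_n=S+\frac12\ln n$. For $H=I_n$, every settling time is at least $\int_0^\infty ds/\phi(s)\ge S/2$. It suffices to find a second matrix that requires time $(\ln n)/50$, because $\Theta_n\le27\max\{S/2,(\ln n)/50\}$.

Let $k\ge0$ be the largest integer with $\sum_{j=0}^k256^j\le n$. Then $n<512^{k+1}$. Choose disjoint sets of coordinates $P_0,\dots,P_k$ with $|P_j|=256^j$, and let $\mathbf 1_j$ be their indicator vectors. The vectors $u_j=16^{-j}\mathbf 1_j$ are orthonormal, so
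\[
H=2I_n-\frac12\sum_{j=0}^{k-1}\big(u_ju_{j+1}^\top+u_{j+1}u_j^\top\big)
\]
satisfies $I_n\preceq H\preceq3I_n$. The vector $y=\sum_j\eta_j\mathbf 1_j$ solves $\dot y=-H\phi(y)$ if
\begin{equation}\label{eq:chain}
\dot\eta_j=-2\phi(\eta_j)+8\phi(\eta_{j+1})+\tfrac1{32}\phi(\eta_{j-1}),\qquad 0\le j\le k,
\end{equation}
where $\eta_{-1}=\eta_{k+1}=0$. There is a non-negative solution with all $\eta_j(0)=1$. To see this, solve the system with $\eta_{j\pm1}$ replaced by their positive parts, and note that then $\dot\eta_j>0$ whenever $\eta_j<0$. This solution is global by \eqref{eq:apriori}.

Since $\phi(1)=2$, we have $\dot\eta_j\ge-4$ whenever $\eta_j\le1$. Hence $\eta_j$ needs time at least $1/8$ to fall from $1$ to $1/2$. In particular, $\eta_k\ge1/2$ on $[0,1/8]$. Suppose that $\eta_{j+1}\ge1/2$ on $[0,\tau]$. On that interval $8\phi(\eta_{j+1})\ge4$, so $\dot\eta_j>0$ whenever $\eta_j<1$. Thus $\eta_j\ge1$ on $[0,\tau]$, and $\eta_j\ge1/2$ on $[0,\tau+1/8]$. By induction, $\eta_0\ge1/2$ up to time
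\[
\frac{k+1}8>\frac{\ln n}{8\ln512}\ge\frac{\ln n}{50}.\qedhere
\]
\end{proof}

\begin{remark}
Exact integration of the Lyapunov inequality of \cite{baranwal} gives the integral in (a) with the entry $u^2$ omitted from $w$. That bound is never smaller than the integral in (a), and it is proportional to $n^{\frac{(b-1)(1-a)}{2(b-a)}}$. The flow of \cite{garg,budhraja}, which normalizes by the Euclidean norm, has a dimension-free settling time. Thus the worst-case cost of element-wise normalization is a term of order $\mu^{-1}\ln n$.
\end{remark}

\subsection{Beyond the PL Inequality}
The next assumption allows saddle points, non-global minima and degenerate critical points.

\begin{assumption}\label{as:kl}
The function $f$ is $C^1$, it tends to $\infty$ as $\|x\|\to\infty$, and:
\begin{enumerate}
\item[(a)] near each critical point $z$, $\|\nabla f\|\ge c|f-f(z)|^\theta$ for some $c>0$ and $0<\theta<1-1/p$;
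\item[(b)] outside some ball, $f>0$ and $\|\nabla f\|\ge cf^{\vartheta}$ for some $c>0$ and $\vartheta>1-1/q$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:kl}
Under Assumption~\ref{as:kl}, the critical set is compact, $f$ is locally constant on it, and there are finitely many critical values. With $g(s)=\min\{\|\nabla f(x)\|:f(x)=s\}$,
\begin{equation}\label{eq:Tf}
\bar T_f\coloneqq\int_{f^*}^\infty\frac{ds}{w(g(s))}<\infty,
\end{equation}
and every solution of \eqref{eq:flow} meets a critical point by time $\bar T_f$.
\end{lemma}
\begin{proof}
Compactness follows from (b), local constancy from (a), and finiteness from these two facts. As $f$ is proper, $g$ is lower semicontinuous. It is thus bounded away from zero near each regular value. Given a critical value $v$, cover the critical points at level $v$ by finitely many open neighborhoods as in (a). For small $\epsilon$, the uncovered part of $\{|f-v|\le\epsilon\}$ is compact and free of critical points. Hence $g(s)\ge c|s-v|^\theta$ near $v$, with $\theta(1+a)<1$. For large $s$, (b) gives $g(s)\ge cs^\vartheta$ with $\vartheta(1+b)>1$. This proves \eqref{eq:Tf}, and Lemma~\ref{lem:time} gives the last claim.
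\end{proof}

A function is \emph{semialgebraic} if its graph is a finite Boolean combination of sets defined by polynomial inequalities. Polynomials are the basic example. Within this class, fixed-time stability can be characterized.

\begin{theorem}[Characterization of Fixed-Time Stability]\label{thm:iff}
Let $f\in C^1$ be semialgebraic with a unique minimizer $x^*$. Then $x^*$ is fixed-time stable for \eqref{eq:flow} if and only if
\begin{enumerate}
\item[(i)] $x^*$ is the only critical point of $f$;
\item[(ii)] $(f(x)-f^*)/\|x-x^*\|^p\to\infty$ as $x\to x^*$;
\item[(iii)] $(f(x)-f^*)/\|x-x^*\|^q\to\infty$ as $\|x\|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iff}.
\end{proof}

\begin{remark}\label{rem:semi}
The proof shows that every semialgebraic $f\in C^1$ with $f(x)/\|x\|^q\to\infty$ satisfies Assumption~\ref{as:kl}(b). The {\L}ojasiewicz inequality \cite{bolte} states that the estimate in (a) holds near each critical point of such a function, with some $\theta<1$. Since the critical set is compact, $f$ satisfies Assumption~\ref{as:kl} for all sufficiently large $p$.
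\end{remark}

\subsection{Convergence with Momentum: GenFlow(M)}\label{sec:mom}
The momentum scheme of \cite{baranwal} is
\[
\dot x=-\phi(\nabla f(x))-v,\qquad \dot v=-\phi(v)+\nabla f(x).
\]
This is \eqref{eq:flow} on $\bR^{2n}$ for the objective $E(x,v)=f(x)+\frac12\|v\|^2$, with $J(y,v)=(v,-y)$. Our hypotheses pass from $f$ to $E$ as follows.
\begin{itemize}
\item If $f$ satisfies \eqref{eq:pl}, then so does $E$, with modulus $\min\{1,\mu\}$. Hence GenFlow(M) settles by time $\Theta_{2n}/\min\{1,\mu\}$.
\item Conditions (i)--(iii) hold for $E$ if and only if they hold for $f$. In one direction, set $v=0$. In the other, distinguish which of $\|x-x^*\|$ and $\|v\|$ is larger, and use $q<2<p$.
\item Assumption~\ref{as:kl} passes to $E$ with exponents $\max\{\theta,\frac12\}$ and $\min\{\vartheta,\frac12\}$. For this, distinguish whether $\frac12\|v\|^2$ exceeds $|f-f(z)|$ in (a), or $f$ in (b).
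\item The critical points of $E$ are the pairs $(z,0)$ with $\nabla f(z)=0$, and their Hessians are $\mathrm{diag}(D^2f(z),I_n)$.
\end{itemize}
The next two sections therefore apply to GenFlow(M), with balls and eigenvalues taken in $\bR^{2n}$.

\section{Saddle Point Evasion in Optimal Time}

The following bound holds for every solution and for an explicit range of radii.

\begin{theorem}[Dimension-Free Evasion of Saddle Points]\label{thm:evasion}
Let $z$ be a non-degenerate critical point of $f\in C^2$, and let $H=D^2f(z)$. Denote the smallest and largest moduli of the eigenvalues of $H$ by $\lambda$ and $\kappa\lambda$. Suppose that $\|D^2f-H\|\le\epsilon\lambda$ on $B_r(z)$, where $0\le\epsilon<1$, and put $C_\epsilon=(1+\epsilon)/(1-\epsilon)^2$. Then every solution of \eqref{eq:flow} satisfies
\begin{equation}\label{eq:evasion}
\cL^1\big(\{t:x(t)\in B_r(z)\setminus\{z\}\}\big)\le C_\epsilon\left(\frac{2(p-1)}{p-2}+\min\{p-1,\ln\kappa\}\right)\lambda^{-\frac1{p-1}}\,r^{\frac{p-2}{p-1}}.
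\end{equation}
The left-hand side is also at most $2C_\epsilon\Theta_n/\lambda$.
\end{theorem}
\begin{proof}
Take $z=0$ and $f(0)=0$. For $0<\|x\|<r$ put $h=\|Hx\|$, so that $\lambda\|x\|\le h\le\kappa\lambda r$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|\nabla f(x)\|\ge(1-\epsilon)h>0,\qquad |f(x)|\le\frac{1+\epsilon}2\|x\|h\le\frac{1+\epsilon}2\min\Big\{\frac{h^2}\lambda,\,rh\Big\}.
\end{equation}
Write $|f(x)|=\frac{1+\epsilon}2\lambda r^2\sigma$. By \eqref{eq:taylor}, $h\ge\lambda r\max\{\sqrt\sigma,\sigma\}$, and in particular $\sigma\le\kappa$. Apply Lemma~\ref{lem:time} with $w(u)\ge u^{1+a}$, counting both signs of $f$. The time in question is at most
\[
(1+\epsilon)\lambda r^2\int_0^\kappa\frac{d\sigma}{\big((1-\epsilon)\lambda r\max\{\sqrt\sigma,\sigma\}\big)^{1+a}}
\le C_\epsilon\lambda^{-a}r^{1-a}\left(\frac2{1-a}+\frac{1-\kappa^{-a}}a\right).
\]
This implies \eqref{eq:evasion}. From \eqref{eq:taylor} we also obtain
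\begin{equation}\label{eq:twosided}
\tfrac12\|\nabla f\|^2\ge(\lambda/C_\epsilon)\,|f|.
\end{equation}
The computation in Theorem~\ref{thm:pl}(a), done once for each sign of $f$, gives the second bound.
\end{proof}

\begin{remark}[Sharpness]
Run GenFlow on $f=\frac\lambda2(x_1^2-x_2^2)+\frac{\kappa\lambda}2\sum_{i\ge3}x_i^2$ from $(r,0,\dots,0)$. The coordinate $x_1$ vanishes at time
\[
\tau_r=\int_0^r\frac{ds}{\phi(\lambda s)}\sim\frac{p-1}{p-2}\,\lambda^{-a}r^{1-a}\qquad(r\to0).
\]
The coordinate $x_2$ may leave $0$ at any moment, and it then needs time $\tau_r$ to reach $r$. If it leaves just before $\tau_r$, the solution misses the saddle point and spends a time arbitrarily close to $2\tau_r$ in the ball. So, as $r\to0$, \eqref{eq:evasion} is exact for $\kappa=1$, and it is optimal within the factor $p/2$ for all $\kappa$ and $n\ge3$. The example also shows that the numerical factor $8$ in \cite[Theorem 3]{baranwal} must be allowed to grow as $p\downarrow2$. The dyadic series in that proof has ratio $2^{-(p-2)/p}$ rather than $1/2$.
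\end{remark}

\begin{remark}
Along $\dot x=-\nabla f/\|\nabla f\|$ we have $\frac d{dt}f=-\|\nabla f\|$. The same computation with $a=0$ gives the bound $C_\epsilon(2+\ln\kappa)r$, which improves the bound $C\sqrt\kappa\,r$, $C>4$, of \cite{murray}. For convex quadratics, path length bounds with a logarithmic dependence on $\kappa$ were found in \cite{gupta}.
\end{remark}

We now ask which solutions escape at all. The \emph{trapped set} $\cS(z)$ of a critical point $z$ consists of the initial conditions of those solutions on $[0,\infty)$ that satisfy $f(x(t))\ge f(z)$ for all $t$. It contains every point from which at least one solution reaches or converges to $z$. It is closed, by \eqref{eq:apriori} and the Arzel\`a-Ascoli theorem.

\begin{theorem}[Thinness of Trapped Sets]\label{thm:thin}
Let $f\in C^2$.
\begin{enumerate}
\item[(a)] If $Z$ is a non-empty compact set of strict saddle points, possibly degenerate, then
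\[
\lim_{\delta\to0}\ \sup_{z\in Z}\frac{\cL^n(\cS(z)\cap B_\delta(z))}{\cL^n(B_\delta(z))}=0.
\]
\item[(b)] Let $z$ be a non-degenerate critical point whose Hessian has $k\ge1$ negative eigenvalues, and let $D^2f$ be Lipschitz near $z$. For small $\delta$, the set $\cS(z)\cap B_\delta(z)$ lies in a Lipschitz graph over a subspace of dimension $n-k$. In particular, it has measure zero.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

\section{Fixed-Time Convergence to Local Minima}

Theorem~\ref{thm:thin} is necessarily local, since $\cS(z)$ can have interior points away from $z$ (Section~\ref{sec:open}). We therefore randomize at the critical points themselves, following the perturb-and-test idea of Jin et al.\ \cite{jin}. Fix $0<\delta\le1$ and any $x_0\in\bR^n$.
\begin{enumerate}
\item Follow a solution of \eqref{eq:flow} from $x_0$ to the first critical point $z_1$ that it meets. Set $j=1$.
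\item Draw $\zeta_j$ uniformly from $B_\delta(z_j)$. Follow a solution from $\zeta_j$ to the first critical point $z_{j+1}$ that it meets.
\item If $f(z_{j+1})\ge f(z_j)$, stop and return $z_j$. Otherwise increase $j$ by one and go to step 2.
\end{enumerate}
Where solutions are not unique, they may be chosen by any measurable rule that does not use future draws.

\begin{theorem}[Fixed-Time Convergence to a Local Minimizer]\label{thm:local}
Let $f\in C^2$ satisfy Assumption~\ref{as:kl}, and let each critical point be a local minimizer or a strict saddle point. Let $N$ be the number of critical values. There are functions $\tau(\delta)$ and $\pi(\delta)$, which tend to $0$ with $\delta$ and depend neither on $x_0$ nor on the choice of solutions, such that:
\begin{enumerate}
\item[(a)] the scheme always stops after at most $N$ draws and a total flow time of at most $\bar T_f+\tau(\delta)$;
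\item[(b)] it returns a local minimizer with probability at least $1-\pi(\delta)$;
\item[(c)] if the strict saddle points are non-degenerate and $D^2f$ is locally Lipschitz, then $\pi(\delta)=0$ for all small $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each run of the flow ends, by Lemma~\ref{lem:kl}. The points $z_1,\dots,z_m$ at which draws are made have strictly decreasing values, so $m\le N$. Let $\Lambda$ bound $\|D^2f\|$ within distance $1$ of the critical set. Then $f(\zeta_j)\le f(z_j)+\Lambda\delta^2$.

On the initial run, $f$ takes values in $[f(z_1),\infty)$. On the run from $\zeta_j$ with $j<m$, it takes values in $[f(z_{j+1}),f(z_j)+\Lambda\delta^2]$. On the last run, it takes values in $[f(z_m),f(z_m)+\Lambda\delta^2]$. Summing the bounds of Lemma~\ref{lem:time} proves (a) with
\[
\tau(\delta)=\sum_{v}\int_v^{v+\Lambda\delta^2}\frac{ds}{w(g(s))},
\]
where $v$ ranges over the critical values. By \eqref{eq:Tf}, $\tau(\delta)\to0$.

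Since $f$ is locally constant on the critical set, the local minimizers form a relatively open subset of it. The set $Z$ of strict saddle points is therefore compact. If $Z$ is empty, take $\pi=0$. Otherwise let $\pi(\delta)$ be $N$ times the supremum in Theorem~\ref{thm:thin}(a). Suppose that the scheme returns $z_j\in Z$. The run from $\zeta_j$, continued by resting at $z_{j+1}$, is a solution that never falls below $f(z_j)$. Hence $\zeta_j\in\cS(z_j)$. Conditionally on the past, this has probability at most $\pi(\delta)/N$, and a union bound proves (b).

In case (c), $Z$ is compact and discrete, hence finite. Theorem~\ref{thm:thin}(b) then gives $\pi(\delta)=0$ for small $\delta$.
\end{proof}

In contrast with the plain gradient flow, whose escape time from a strict saddle point diverges as the perturbation shrinks, the bound in (a) stays bounded as $\delta\to0$.

\section{Examples}
\subsection{An Open Set That Flows into a Saddle Point}\label{sec:open}

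\begin{proposition}\label{prop:open}
For all $p,q$ there are $f\in C^\infty(\bR^2,\bR)$ and a non-empty open set from which every solution of GenFlow reaches a non-degenerate saddle point in finite time.
\end{proposition}
\begin{proof}
Choose a smooth function $k$ that is positive on $(0,2)$, with $k(s)=s$ for $s\le1$, $k(s)=e^{-1/(2-s)}$ on $[\frac32,2)$, and $k=0$ on $[2,\infty)$. Define $c$ and $F$ by $c(0)=F(0)=0$ and
\[
c'(s)=\phi(k(s))/\phi(s),\qquad F'(s)=s+k(s)c'(s),
\]
where $c'=1$ for $s\le1$. Both are smooth. With $u=x_2-c(x_1)$, let $f=F(x_1)+k(x_1)u+u^2/8$. Then
\[
\nabla_1f=x_1+(k'-c'/4)u,\qquad\nabla_2f=k+u/4.
\]
Near the origin $f=x_1^2+x_1u+u^2/8$ and $u=x_2-x_1$, so the origin is a non-degenerate saddle point.

For $x_1\ge2$ the flow reads $\dot x_1=-\phi(x_1)$, $\dot u=-\phi(u/4)$. If $3<x_1(0)<4$ and $|u(0)|$ is small enough, then $u$ vanishes before $x_1$ reaches $2$. Using $c'\phi(x_1)=\phi(k)$, we have everywhere
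\[
\dot u=-\big[\phi(k+u/4)-\phi(k)\big]+c'\big[\phi(x_1+(k'-c'/4)u)-\phi(x_1)\big].
\]
The first bracket has the sign of $u$, and $\phi$ is locally Lipschitz on $(0,\infty)$. Hence $u\dot u\le Cu^2$ near each point with $u=0$ and $x_1>0$. By Gronwall's inequality, $u$ remains zero as long as $x_1>0$. Therefore $\dot x_1=-\phi(x_1)$, and the solution reaches the origin in finite time.
\end{proof}

A solution may rest at the saddle point forever. Since only a bounded region is involved, growth conditions at infinity cannot exclude this behavior.

\subsection{Objectives Outside the PL Class}
The function $x_1^2+x_2^4$ satisfies no global inequality $\|\nabla f\|\ge cf^\theta$. Indeed, the $x_2$-axis forces $\theta=3/4$, while the $x_1$-axis forces $\theta=1/2$. By Theorem~\ref{thm:iff}, GenFlow and GenFlow(M) minimize it in a fixed time if and only if $p>4$.

Next let $f(x)=\frac14\|xx^\top-M\|_F^2$, where $M$ is symmetric with eigenvalues $m_1>\dots>m_n>0$ and unit eigenvectors $e_i$. Then $\nabla f=\|x\|^2x-Mx$. The critical points are $0$, with Hessian $-M$, and $\pm\sqrt{m_i}\,e_i$, with Hessian eigenvalues $2m_i$ and $m_i-m_j$ for $j\ne i$. All are non-degenerate, and all except $\pm\sqrt{m_1}\,e_1$ are strict saddle points. Assumption~\ref{as:kl} holds for all $p,q$, with $\theta=1/2$ by \eqref{eq:twosided} and with $\vartheta=3/4$. For small $\delta$, the restarted flow thus returns an exact leading eigenvector in a fixed time, almost surely, from every initial condition.

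If $M\ne0$ is only positive semidefinite, the critical points may be degenerate and non-isolated. Each is still a global minimizer or a strict saddle point. By Remark~\ref{rem:semi}, parts (a) and (b) of Theorem~\ref{thm:local} apply for large $p$.

\section{Conclusion and Future Work}
We found the order of the worst-case settling time of GenFlow under the PL inequality, characterized fixed-time stability for semialgebraic objectives, and obtained an evasion time of optimal order. We also showed that small restarts, unlike random initialization, lead to local minimizers in a fixed time.

The admissible restart radius in our proofs depends on $f$. At degenerate saddle points it can be exponentially small in $n$, and a polynomial bound would be useful. It also remains open whether Theorem~\ref{thm:thin}(b) holds for all $C^2$ functions, and which of the guarantees survive discretization.

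\appendices
\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}
We use three standard facts \cite{bcr,vdd}.
\begin{itemize}
\item Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and a semialgebraic family of non-empty sets has a semialgebraic selection.
\item Near $0^+$ or $\infty$, a semialgebraic function $h$ of one variable either vanishes identically, or is $C^1$ with $h(t)\sim ct^\alpha$ and $th'(t)/h(t)\to\alpha$, for some $c\neq0$ and rational $\alpha$.
\item A semialgebraic subset of the plane can be split into finitely many cylindrical cells, compatibly with finitely many given semialgebraic sets, so that a given semialgebraic map is $C^1$ on each cell.
\end{itemize}
At the origin, part (a) of the next lemma is the Bochnak-{\L}ojasiewicz inequality. Part (b) is modeled on the characteristic exponents of Kurdyka, Mostowski and Parusi\'nski, who also use $f/\|x\|^\nu$ as a control function; see \cite[Sections 4 and 6]{kmp} for both. We give proofs because we need $C^1$ versions, also at infinity.

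\begin{lemma}\label{lem:semi}
Let $\omega\in\{0,\infty\}$. Let $f\in C^1$ be semialgebraic, and positive whenever $\|x\|>0$ is near $\omega$.
\begin{enumerate}
\item[(a)] If $f(x)\to\omega$ as $\|x\|\to\omega$, then there is $c>0$ with $\|x\|\|\nabla f(x)\|\ge cf(x)$ for $\|x\|$ near $\omega$.
\item[(b)] Let $K,\nu>0$. For each sufficiently large $R$, all $x\neq0$ with $f(x)=R\|x\|^\nu$ and $\|x\|$ near enough to $\omega$ satisfy $\|x\|\|\nabla f(x)\|>Kf(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Select semialgebraically a minimizer $\gamma(t)$ of $\|\nabla f\|/f$ on the sphere of radius $t$. Since $|\gamma_i(t)|\le t$, the second fact shows that $\gamma'$ is bounded near $\omega$. The function $h=f\circ\gamma$ tends to $\omega$, so its exponent $\alpha$ is positive. Hence $\alpha h(t)/(2t)\le h'(t)\le C\|\nabla f(\gamma(t))\|$ near $\omega$, as required.

(b) For $t>0$ near $\omega$, let $Y$ be the set of pairs $(t,s)$ for which some $x$ satisfies
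\[
\|x\|=t,\qquad f(x)=s,\qquad t\|\nabla f(x)\|\le Ks.
\]
Select such a point $x=\chi(t,s)$ semialgebraically. Split $Y$ into cells so that, on each open cell, $\chi$ is $C^1$ and every $\partial_s\chi_i$ has constant sign. For $t$ near $\omega$, each cell is a graph $s=l(t)>0$ or a band $l(t)<s<u(t)$ with $0\le l<u\le\infty$. On a band, differentiating $f(\chi(t,s))=s$ gives
\[
\frac1s\le\frac Kt\sum_{i=1}^n|\partial_s\chi_i|.
\]
Each $\chi_i(t,\cdot)$ is monotone with values in $[-t,t]$, so $\int_l^uds/s\le2nK$. Thus $l>0$ and $u\le e^{2nK}l$.

Consequently there are finitely many positive semialgebraic functions $l_j$ such that each $(t,s)\in Y$ with $t$ near $\omega$ satisfies $l_j(t)\le s\le e^{2nK}l_j(t)$ for some $j$. Each ratio $l_j(t)/t^\nu$ has a limit in $[0,\infty]$. If $R>0$ exceeds $e^{2nK}$ times every finite limit, then $(t,Rt^\nu)\notin Y$ for $t$ near $\omega$.
\end{proof}

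\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Take $x^*=0$ and $f^*=0$. The origin is Lyapunov stable, because $f$ does not increase along solutions and has a positive minimum on each sphere about $0$.

\emph{Sufficiency.} The function $t\mapsto\min_{\|x\|=t}f(x)$ is positive and semialgebraic, so it is asymptotic to a multiple of a power of $t$ at each end. By (ii), $f\ge c\|x\|^\alpha$ near $0$ for some $\alpha\in(1,p)$. By (iii), $f\ge c\|x\|^\beta$ near infinity for some $\beta>q$. Lemma~\ref{lem:semi}(a) now gives $\|\nabla f\|\ge c'f^{1-1/\alpha}$ near $0$ and $\|\nabla f\|\ge c'f^{1-1/\beta}$ near infinity. Together with (i), this is Assumption~\ref{as:kl}. By Lemma~\ref{lem:kl}, every solution reaches $0$ by time $\bar T_f$. It stays there because $f$ cannot increase.

\emph{Necessity.} A second critical point would give a constant solution, so (i) is necessary. Let $\nu\in\{p,q\}$ and $K=2np$. At a point $x\ne0$ with $\|x\|\|\nabla f\|>Kf$, we have $\dot x\neq0$, and \eqref{eq:energy} and \eqref{eq:angle} give
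\[
\frac d{dt}\ln\frac{f(x)}{\|x\|^\nu}\le\|\dot x\|\left(-\frac{\|\nabla f\|}{2nf}+\frac\nu{\|x\|}\right)<0.
\]
By Lemma~\ref{lem:semi}(b), for each large $R$ the inequality
\begin{equation}\label{eq:barrier}
f(x(t))<R\|x(t)\|^\nu
\end{equation}
therefore persists as long as $\|x(t)\|$ stays positive and near $\omega$.

Suppose that (ii) fails, and take $\nu=p$, $\omega=0$. For large $R$, there are points arbitrarily close to $0$ that satisfy \eqref{eq:barrier}. By Lyapunov stability, a solution from a close enough point has $W\le1$ and satisfies \eqref{eq:barrier} until it reaches $0$. If it first does so at time $T<\infty$, then \eqref{eq:speed}, H\"older's inequality and \eqref{eq:energy} give, for $t<T$,
\[
\|x(t)\|\le4\sqrt n\int_t^TW^{1/p}\le4\sqrt n\,(T-t)^{1-\frac1p}f(x(t))^{\frac1p}\le4\sqrt n\,R^{\frac1p}(T-t)^{1-\frac1p}\|x(t)\|.
\]
This is impossible for $t$ close to $T$. So this solution never reaches $0$.

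Suppose that (iii) fails, and take $\nu=q$, $\omega=\infty$. Fix a large $R$, and $\rho_0\ge1$ such that \eqref{eq:barrier} persists while $\|x\|\ge\rho_0$. For every $k$ there is a point satisfying \eqref{eq:barrier} with norm at least $2^k\rho_0$. Consider a solution from it that reaches $0$, and let $t_j$ be the first time at which $\|x\|=2^j\rho_0$. For $0\le j<k$ put $\rho=2^j\rho_0$ and $\tau=t_j-t_{j+1}$. Since $f(x(t_{j+1}))\le R(2\rho)^q$, the same inequalities give
\[
\rho\le4\sqrt n\int_{t_{j+1}}^{t_j}\big(1+W^{1/q}\big)\le4\sqrt n\,\big(\tau+2\rho R^{\frac1q}\tau^{1-\frac1q}\big).
\]
Dividing by $\rho\ge1$ shows that $\tau\ge\tau_0$, where $\tau_0>0$ depends only on $n,q,R$. The solution thus needs time at least $k\tau_0$. As $k$ is arbitrary, no settling time exists.
\end{proof}

\section{Proof of Theorem~\ref{thm:thin}}\label{app:thin}
Both parts compare two trapped solutions. In (a) they start apart along a direction of negative curvature, as in the coupling argument of \cite{jin}. In (b) we prove a cone condition of the kind used in invariant manifold theory. In both cases the monotonicity \eqref{eq:mono} takes the place of linearization.

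Translate so that $z=0$ and $f(0)=0$, and put $H=D^2f(0)$. Let $x$ and $\tilde x$ be solutions on $[0,\infty)$ that start in $B_\delta(0)$ and along which $f\ge0$. Write
\[
y=\nabla f(x),\quad\tilde y=\nabla f(\tilde x),\quad\xi=x-\tilde x,\quad\eta=y-\tilde y,\quad m=\max\{\|y\|_\infty,\|\tilde y\|_\infty\}.
\]
By \eqref{eq:mono}, $\eta^\top\dot\xi\le0$. If $\delta\le1$ and $\|D^2f\|\le\Lambda$ on $B_1(0)$, then \eqref{eq:energy} gives
\begin{equation}\label{eq:budget}
\int_0^\infty\big(W(y)+W(\tilde y)\big)\,dt\le f(x(0))+f(\tilde x(0))\le\Lambda\delta^2.
\end{equation}

\begin{proof}[Proof of (a)]
By compactness, one $\Lambda$ serves for all $z\in Z$, and there is $\gamma>0$ such that each $D^2f(z)$ has a unit eigenvector $e$ with eigenvalue at most $-\gamma$. Fix $\sigma\in(0,1)$ and put
\[
M=3\exp\frac{16n\Lambda}{\gamma\sigma^2},\qquad\epsilon=\frac{\gamma\sigma^2}{4M^2}.
\]
Take $\delta\le1$ so small that $\|D^2f(x)-D^2f(z)\|\le\epsilon$ whenever $z\in Z$ and $\|x-z\|\le M\delta$. We claim that every line parallel to $e$ meets $\cS(z)\cap B_\delta(z)$ in a set of diameter at most $\sigma\delta$. By Fubini's theorem, the ratio in (a) is then at most $\sigma$ times a constant that depends only on $n$. Since $\sigma$ is arbitrary, the claim proves (a).

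If the claim fails, we can choose the two solutions with $\xi(0)=se$ and $s>\sigma\delta$. Let
\[
\ell(t)=2\delta+\int_0^t\big(\|\dot x\|+\|\dot{\tilde x}\|\big),
\]
which bounds each of $\|x\|$, $\|\tilde x\|$ and $\|\xi\|$. As long as $\ell\le M\delta$, we have $\|\eta-H\xi\|\le\epsilon\|\xi\|$, and hence
\[
\frac d{dt}\,\xi^\top H\xi=2\eta^\top\dot\xi+2(H\xi-\eta)^\top\dot\xi\le2\epsilon\ell\dot\ell.
\]
Integrating,
\[
\xi^\top\eta\le\xi^\top H\xi+\epsilon\ell^2\le-\gamma\sigma^2\delta^2+2\epsilon M^2\delta^2=-\tfrac12\gamma\sigma^2\delta^2.
\]
It follows that $2\sqrt n\,m\ge\|\eta\|\ge\gamma\sigma^2\delta^2/(2\ell)$. In particular, $W(y)+W(\tilde y)\ge m\phi(m)$ is bounded away from zero while $\ell\le M\delta$. By \eqref{eq:budget}, $\ell$ must reach $M\delta$ in finite time. Until then, the bound $\dot\ell\le4\sqrt n\,\phi(m)$ from \eqref{eq:speed} yields
\[
W(y)+W(\tilde y)\ge m\phi(m)\ge\frac{\gamma\sigma^2\delta^2}{16n}\,\frac{\dot\ell}\ell.
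\]
Integrating and using \eqref{eq:budget}, we get $\Lambda\ge\frac{\gamma\sigma^2}{16n}\ln\frac M2$. This contradicts the choice of $M$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\lambda$ and $\kappa$ be as in Theorem~\ref{thm:evasion}. Choose $L>0$ and then $\rho>0$ so that, on the closed ball of radius $\rho$, the Hessian is $L$-Lipschitz and
\[
\|D^2f-H\|\le\frac\lambda2,\qquad\|\nabla f\|\le\min\Big\{1,\frac{a\lambda^2}{8\sqrt n\,L}\Big\}.
\]
On this ball $\|\nabla f(x)\|\ge\lambda\|x\|/2$. By \eqref{eq:energy} and \eqref{eq:angle}, a passage from radius $\rho/2$ to radius $\rho$ lowers $f$ by at least $\lambda\rho^2/(16n)$. Take $\delta<\min\{1,\rho/2\}$ with $\Lambda\delta^2<\lambda\rho^2/(16n)$. Then \eqref{eq:budget} keeps both solutions in $B_\rho(0)$ forever. In particular, $\|\eta\|\ge\lambda\|\xi\|/2$.

Consider $Q=\xi^\top\eta$. Both $D^2f(x)\xi$ and $D^2f(\tilde x)\xi$ differ from $\eta$ by at most $L\|\xi\|^2/2$ in norm. Therefore
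\[
\dot Q=\eta^\top\dot\xi+(D^2f(x)\xi)^\top\dot x-(D^2f(\tilde x)\xi)^\top\dot{\tilde x}
\le2\eta^\top\dot\xi+\frac L2\|\xi\|^2\big(\|\dot x\|+\|\dot{\tilde x}\|\big).
\]
If $m=0$, then $\dot Q=0$. Otherwise $0<m\le1$, so both speeds are at most $4\sqrt n\,m^a$ by \eqref{eq:speed}. With \eqref{eq:mono} and the choice of $\rho$, this gives
\[
\dot Q\le m^{a-1}\|\xi\|^2\Big(-\frac{a\lambda^2}2+4\sqrt n\,Lm\Big)\le0.
\]
By \eqref{eq:budget}, $\eta\to0$ along some sequence of times tending to infinity. Since $\xi$ is bounded, $Q\to0$ along that sequence. As $Q$ is non-increasing, $Q(0)\ge0$.

Split $\xi(0)=\xi_++\xi_-$ along the positive and negative eigenspaces of $H$. Then
\[
0\le Q(0)\le\xi(0)^\top H\xi(0)+\frac\lambda2\|\xi(0)\|^2\le\Big(\kappa+\frac12\Big)\lambda\|\xi_+\|^2-\frac\lambda2\|\xi_-\|^2.
\]
Thus the difference of any two points of $\cS(0)\cap B_\delta(0)$ satisfies $\|\xi_-\|\le\sqrt{2\kappa+1}\,\|\xi_+\|$. This set is therefore the graph of a Lipschitz map defined on a subset of the positive eigenspace, which has dimension $n-k$.
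\end{proof}

\end{document}
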